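\documentclass[12pt]{iopart}
\usepackage{iopams}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cF}{{\cal F}}
\newcommand{\pf}{\noindent{\em Proof.}\ }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title[The number of replicas needed in random energy models]
{On the number of replicas needed to determine the free energy of
discrete random energy models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the discrete random energy model with $2^N$ states and about $\alpha N$
energy levels, the integer moments of the partition function determine its
distribution. We ask how many of the first moments, known exactly at one
temperature, are needed to determine the quenched free energy density. Two
suffice above the temperature at which the second moment method fails. Below
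that temperature, which is positive when $\alpha>1$, we prove that there is a
sharp threshold. If the energies may have any joint distribution, the threshold
is $e^{\kappa_cN+o(N)}$ with an explicit $\kappa_c>0$. This exponent appears
with a jump inside the replica symmetric phase, and at low enough temperatures
it differs between the canonical and grand canonical models. If the energies
are known to be independent and identically distributed on the given levels,
the threshold is linear in $N$, and in the frozen phase it is the
Gilbert--Varshamov distance. Below threshold we find the exact interval of free
energies that the moments of the canonical model allow. We also obtain the
thresholds for computing the moments of order $0<n<1$ and, in the frozen phase,
for inferring that analyticity in $n$ is broken in this range.
\end{abstract}

\maketitle

\section{Introduction}
The replica method (RM) \cite{MPV} extracts the typical behavior of a
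disordered system of size $N$ from the moments of its partition function $Z$.
One computes
\begin{eqnarray}
\phi(n)=\lim_{N\to\infty}\frac1N\log\av{Z^n}
\end{eqnarray}
at $n=1,2,\ldots$, where $\av{\cdots}$ is the disorder average, and seeks the
slope of $\phi$ at $n=0$.

Whether the integer moments contain this information has long been discussed.
van Hemmen and Palmer \cite{vHP} pointed out that the continuation in $n$ need
not be unique. Tanaka \cite{Tanaka} treated RM as a moment problem and gave
examples in which the moments do not fix $\av{\log Z}$; the same issue arises
in gravity \cite{JMZ}. To remove this ambiguity, Ogure and Kabashima
\cite{OK04,OK1,OK2} chose discrete versions \cite{MP} of the random energy
model (REM) \cite{Derrida}, in which the moments determine the law of $Z$ for
every finite $N$. Using an exact integral for $\av{Z^n}$, related to that of
Gardner and Derrida \cite{GD}, they attributed one-step replica symmetry
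breaking (1RSB) to a loss of analyticity in $n$ as $N\to\infty$. Later,
Dotsenko \cite{Dotsenko} treated the Gaussian REM by resumming all integer
moments, and Derrida and Mottishaw \cite{DM} obtained the overlaps and finite
size corrections of the discrete model.

Uniqueness makes a quantitative question possible. If the whole moment sequence
determines the free energy, how far along the sequence must one read? Bounding
averages by finitely many moments is a classical subject \cite{KS}. For
instance, two laws on a unit interval that share $K$ moments are within
Wasserstein distance $O(1/K)$ \cite{KV}. Such general bounds give a sufficient
number of replicas, which turns out to have at least twice the true exponent,
and they give no necessary number for a specified model. We know of no earlier
determination of this number for a model with a glass transition.

Here we determine it for the models of ref.~\cite{OK1}, which have $2^N$ states
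and $M+1$ levels, with $M/N\to\alpha$. In the frozen phase ($\alpha>1$, inverse
temperature $\beta\ge\beta_c$) the answer is simple. Let $x^*M$ be the typical
gap between the ground state and the lowest permitted energy. The threshold for
the number $K$ of exactly known moments is then
\begin{eqnarray}
K\approx\min\left\{e^{\beta x^*M},\ 2^{N/2}e^{\beta x^*M/2}\right\}
\end{eqnarray}
in the canonical model and $K\approx e^{\beta x^*M}$ in the grand canonical
model, up to factors $e^{o(N)}$. It falls to $x^*M+o(N)$ if the energies are
known to be independent and identically distributed (i.i.d.). Below threshold,
the moments cannot even rule out that, in nearly every sample, all states have
the highest permitted energy.

Section 2 defines the models and the question. Section 3 derives the threshold,
which is stated as theorem~\ref{main}. Section 4 applies the result to the
moments of order $0<n<1$ and to the breaking of analyticity, and section 5 is a
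summary. The continuous REM is treated in \ref{cont}, and two elementary
lemmas are proved in \ref{est}.

\section{Model definition}
Fix $\alpha,\beta>0$, let $M/N\to\alpha$, and put $L=2^N$, $\omega=e^{-\beta}$
and $\gamma=\alpha\beta$. In the canonical discrete REM (CDREM), each of $L$
states $A$ independently receives the energy $\epsilon_A=i-M/2$ with
probability $p_i=2^{-M}{M\choose i}$, where $0\le i\le M$. In the grand
canonical model (GCDREM), the numbers $n_i$ of states on the levels $i$ are
independent Poisson variables of means $Lp_i$. We give a state on level $i$ the
weight $X_A=\omega^i\le1$ and work with
\begin{eqnarray}
W=\sum_AX_A=e^{-\beta M/2}Z .
\end{eqnarray}
A limit $t$ of $N^{-1}\log W$ corresponds to the free energy density
$-\alpha/2-t/\beta$.

Let $K=K_N\ge1$. A {\em $K$-rival} is a disorder distribution, one for each
$N$, whose normalized partition function $W'$ satisfies
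\begin{eqnarray}
\av{W'^k}=\av{W^k}\qquad(k=1,\ldots,K)
\label{match}
\end{eqnarray}
exactly, at the given $\beta$. A property follows from $K$ moments precisely
when all $K$-rivals have it. We consider three settings.
\begin{itemize}
\item {\bf CD:} The true model is CDREM. A rival is any joint law of the $L$
energies on the same levels.
\item {\bf GC:} The true model is GCDREM. A rival is any joint law of
$n_0,\ldots,n_M$.
\item {\bf IID:} The true model is CDREM. A rival has $L$ i.i.d.\ energies with
any common law on the same levels.
\end{itemize}
The number $K$ will enter only through the {\em resolution}
\begin{eqnarray}
y=\lim_{N\to\infty}\left\{
\begin{array}{ll}
(\beta M)^{-1}\log\max\{K,K^2/L\}&\mbox{in CD},\\
(\beta M)^{-1}\log K&\mbox{in GC},\\
K/M&\mbox{in IID},
\end{array}\right.
\label{res}
\end{eqnarray}
which we assume to exist in $[0,\infty]$. Roughly speaking, $K$ moments resolve
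the levels $i<yM$.

We write $a\doteq b$ for $a=be^{o(N)}$, and $C$ denotes constants that depend
only on $\alpha$ and $\beta$. Uniformly in $i$ we have
$Lp_i\doteq e^{Ns(i/M)}$, where
\begin{eqnarray}
s(x)=(1-\alpha)\log2-\alpha x\log x-\alpha(1-x)\log(1-x).
\end{eqnarray}
The strictly concave function $s(x)-n\gamma x$ is largest at
$x_n=1/(1+e^{n\beta})$. For $0\le u\le1/2$ and $k=1,2$, define
\begin{eqnarray}
c_k(u)=\max_{u\le x\le1}\{s(x)-k\gamma x\},\\
\cF(u)=c_1(u)+\gamma u,\qquad G(u)=c_2(u)-2c_1(u).
\end{eqnarray}
The function $c_k$ is constant on $[0,x_k]$. On $[x_k,1/2]$ it equals
$s(u)-k\gamma u$ and strictly decreases. Hence $\cF$, which is the function of
the same name in ref.~\cite{OK1}, strictly increases, and $\cF\ge s$ with
equality exactly on $[x_1,1/2]$. Likewise $G$ is constant on $[0,x_2]$, while
on $[x_2,1/2]$ it equals $s-2\cF$ and strictly decreases to $-\log2$.

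The relative variance of $W$ is at most $e^{NG(0)+o(N)}$, and
$G(0)=\alpha\log(1+\tanh^2(\beta/2))-\log2$. This is negative if $\alpha\le1$,
or if $\alpha>1$ and $\beta$ is smaller than
\begin{eqnarray}
\beta_2=2\,{\rm artanh}\sqrt{2^{1/\alpha}-1}.
\end{eqnarray}
In those cases two moments fix the free energy, by Chebyshev's inequality.
{\em From now on we assume $\alpha>1$ and $\beta>\beta_2$.}

Then $s$ has a unique zero $x^*=1/(1+e^{\beta_c})$ in $(0,1/2)$, which defines
the freezing point $\beta_c>\beta_2$. The familiar limit of $N^{-1}\log W$ is
\begin{eqnarray}
\psi=c_1(x^*)=\left\{
\begin{array}{ll}
\log2+\alpha\log\frac{1+\omega}2,&\beta\le\beta_c,\\
-\gamma x^*,&\beta\ge\beta_c;
\end{array}\right.
\end{eqnarray}
this convergence will also come out of section 3.1. We define the {\em critical
resolution} $y_c\in(x_2,1/2)$ as the unique solution of
\begin{eqnarray}
G(y_c)=0 .
\label{yc}
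\end{eqnarray}
If $\beta\ge\beta_c$, then $x_1\le x^*$, so $y_c=x^*$ and $\cF(y_c)=0$. If
$\beta<\beta_c$, then $G(x_1)=-s(x_1)<0$, so $y_c<x_1$. In that case
$2\cF(y_c)=s(y_c)<\cF(y_c)$, so $\cF(y_c)$ and $s(y_c)$ are negative. In both
cases $c_1(y_c)=\psi$, and
\begin{eqnarray}
G(u)>0,\quad s(u)<0,\quad \cF(u)<0\qquad(0\le u<y_c).
\label{signs}
\end{eqnarray}
In particular, $\av W\doteq e^{N\cF(0)}$ tends to zero.

\section{Threshold for the number of replicas}

\subsection{Constraints imposed by $K$ moments}
We start from the Laplace transform $\av{e^{-\rho W}}$, which is the main
factor in the integrand of ref.~\cite{OK1}. For $\rho>0$ put
\begin{eqnarray}
\fl U(\rho)=1-\av{e^{-\rho W}},\qquad V(\rho)={\rm Var}(e^{-\rho W}),\qquad
S_k(\rho)=L\sum_ip_i\min(1,\rho\omega^i)^k .
\end{eqnarray}
Primes will mark the corresponding quantities of a rival. Let
$\rho_u=e^{N\gamma u}$. Since $S_k$ has $M+1$ terms and $s$ increases on
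$[0,1/2]$,
\begin{eqnarray}
S_k(\rho_u)\doteq\rho_u^k\,e^{Nc_k(u)}\qquad(k=1,2)
\label{S}
\end{eqnarray}
uniformly in $0\le u\le1/2$.

With $q(\rho)=\sum_ip_i(1-e^{-\rho\omega^i})$, the transform is $(1-q)^L$ in
CDREM and $e^{-Lq}$ in GCDREM. In either case
$V\le L[2q(\rho)-q(2\rho)]=L\sum_ip_i(1-e^{-\rho\omega^i})^2$. Using
$\frac12\min(1,x)\le1-e^{-x}\le\min(1,x)$, we obtain
\begin{eqnarray}
\fl {\textstyle\frac14}\min(1,S_1)\le U\le\min(1,S_1),\qquad
1-U\le e^{-S_1/2},\qquad V\le S_2 .
\label{true}
\end{eqnarray}
These inequalities hold for any level probabilities $p_i$. The next lemma says
that rivals inherit them up to the resolution $y$.

\begin{lemma}\label{transfer}
Let $0<u<\min(y,1/2)$. For large $N$ and all $0<\rho\le\rho_u$, every $K$-rival
satisfies
\begin{eqnarray}
C^{-1}\min(1,S_1)\le U'\le C\min(1,S_1),\label{T1}\\
1-U'\le e^{-S_1/C}+e^{-N^2},\qquad V'\le CS_2+e^{-N^2},\label{T2}
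\end{eqnarray}
where $S_1$ and $S_2$ are those of the true model.
\end{lemma}

\pf {\em CD and GC.} We use the Chebyshev approximation of the exponential in
its random walk form (see ref.~\cite{SV}). Put $b=\min(8K,L)$ in CD and $b=8K$
in GC. Because $0<u<y$, both $K$ and $K^2/(b\rho_u)$ are at least exponentially
large in $N$.

Let $\rho\le2\rho_u$, and let $R$ be the difference of two independent Poisson
variables of mean $\rho b/4$. Then
${\rm E}\cos R\theta=\exp[-\rho b(1-\cos\theta)/2]$. In terms of the Chebyshev
polynomials $T_j$, define
\begin{eqnarray}
Q(w)={\rm E}\left[T_{|R|}(1-2w/b);\ |R|\le K\right].
\end{eqnarray}
This polynomial has degree at most $K$, so $\av{Q(W')}=\av{Q(W)}$. For
$0\le w\le b$, the Chernoff bound with parameter $\lambda=N^3/K\le1$ gives
\begin{eqnarray}
|Q(w)-e^{-\rho w}|\le\Pr(|R|>K)\le2e^{-\lambda K+\rho b\lambda^2/2}
\le3e^{-N^3}.
\end{eqnarray}
Values $w>b$ can occur only when $b=8K$. For them, $|T_j(x)|\le|2x|^j$
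($|x|\ge1$) gives $|Q(w)-e^{-\rho w}|\le2(w/2K)^K$. By eq.~(\ref{match}) this
bound has the same average for $W'$ and $W$, and
\begin{eqnarray}
\av{(W/2K)^K}\le2^{-K}\av{e^W}\le2^{-K}e^{2\av W},
\end{eqnarray}
because $e^x\le1+2x$ on $[0,1]$. The Laplace transforms of $W'$ and $W$
therefore differ by $O(e^{-N^3})$ for $\rho\le2\rho_u$.

Together with eq.~(\ref{true}), this proves eq.~(\ref{T2}). It also proves
eq.~(\ref{T1}) for $\rho\ge1$, where $S_1\ge\av W\ge e^{-CN}$. For $\rho<1$,
eq.~(\ref{T1}) follows from concavity:
$\rho U'(1)\le U'(\rho)\le\rho\av W=S_1(\rho)$.

{\em IID.} The moment $\av{W^k}$ is $L\av{X^k}$ plus a polynomial in the lower
moments of a single weight $X$. Hence $X'$ and $X$ share $K$ moments. For
$1\le J<\min(K,M)$ put
\begin{eqnarray}
\Pi(x)=\prod_{i=0}^{J-1}(1-\omega^{-i}x),\qquad a=\sum_{i=0}^{J-1}\omega^{-i}.
\end{eqnarray}
The polynomials $Q_1=1-\Pi$ and $Q_2=1-(1+ax)\Pi$ have degree at most $K$. At
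$x=\omega^i$ with $i<J$, both equal $1$, and $ax\ge1$. At $x=\omega^i$ with
$i\ge J$, we have $ax\le\omega/(1-\omega)$ and $1-ax\le\Pi\le e^{-ax}$, so
\begin{eqnarray}
1-e^{-ax}\le Q_1\le ax,\qquad1-(1+ax)e^{-ax}\le Q_2\le(ax)^2 .
\end{eqnarray}
Thus $Q_k(x)$ is within a constant factor of $\min(1,ax)^k$ on every level.
Each $\rho\in[1,\rho_u]$ is within a constant factor of one of the available
numbers $a$, so $C^{-1}S_k\le S_k'\le CS_k$. For $\rho<1$ we have $S_k'=S_k$.
It remains to apply eq.~(\ref{true}) to the rival.\done

We draw two consequences. First, take $0<u<\min(y,y_c)$ and
$w=e^{N(c_1(u)+\eta)}$ with $0<\eta<-\cF(u)$, so that $\rho_uw<1$. Markov's
inequality and eqs.~(\ref{S}) and (\ref{T1}) give
$\Pr(W'>w)\le2U'(\rho_u)/(\rho_uw)\to0$. Letting $u$ increase to $\min(y,y_c)$,
we find that for every $\eta>0$
\begin{eqnarray}
\Pr\left\{N^{-1}\log W'>c_1(\min(y,y_c))+\eta\right\}\to0 .
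\label{upper}
\end{eqnarray}
For $y=0$ this follows from the first moment alone.

Second, suppose $y>y_c$, and take $u$ slightly above $y_c$.
\begin{enumerate}
\item If $\beta\ge\beta_c$, then $S_1(\rho_u)\doteq e^{Ns(u)}\to\infty$, and
$\av{e^{-\rho_uW'}}\to0$ by eq.~(\ref{T2}). Hence $W'\ge e^{-N\gamma u}$ with
probability tending to one. Here $-\gamma u$ is as close to $\psi$ as we wish.
\item If $\beta<\beta_c$, we can require $u<x_1$ and $\cF(u)<0$. At
$\rho=\rho_u$ we then have $U'\doteq\rho_ue^{N\psi}$ and
$V'/U'^2\le e^{NG(u)+o(N)}\to0$. By Chebyshev's inequality,
$\rho_uW'\ge1-e^{-\rho_uW'}\ge U'/2$ with probability tending to one. This is a
form of the standard truncated second moment argument.
\end{enumerate}
Since $c_1(y_c)=\psi$, these lower bounds and eq.~(\ref{upper}) show that
\begin{eqnarray}
N^{-1}\log W'\to\psi\ \mbox{ in probability, if }y>y_c .
\label{det}
\end{eqnarray}
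The true model is its own rival for every $K$, so it obeys eq.~(\ref{det}) too.

\subsection{Construction of rivals}
For $y<y_c$ we shall move the typical value of $W$ by hand, and then restore
the moments by changing the probabilities of rare samples. The following lemma
performs the restoration. For distinct nodes $\xi_1,\ldots,\xi_J$, let
$\Lambda_j(\zeta)=\prod_{i\ne j}(\zeta-\xi_i)/(\xi_j-\xi_i)$ be the Lagrange
polynomials.

\begin{lemma}\label{repair}
Let $\mu,\nu$ be probability measures on $[0,\infty)$ with finite moments,
which coincide on $(v,\infty)$ and share their moments of order less than $r$.
Let $\ell\ge2v$, and let $I_1,\ldots,I_J\subset(v,\infty)$ be disjoint
intervals with $\mu(I_j)>0$. Suppose that $|\Lambda_j(\zeta)|\le B_j$ for all
complex $|\zeta|\le\ell$ and all choices $\xi_i\in I_i$, and that
\begin{eqnarray}
2B_j\,\ell^{-r}\int w^r\,d|\nu-\mu|\le\mu(I_j)\qquad(j=1,\ldots,J).
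\label{cond}
\end{eqnarray}
Then there is a probability measure $\tilde\nu$ that shares with $\mu$ the
moments of order less than $J$, equals $\nu$ outside the $I_j$, and satisfies
$\tilde\nu\le2\mu$ on them.
\end{lemma}

\pf The signed measure $\sigma=\nu-\mu$ lives on $[0,v]$ and annihilates
polynomials of degree less than $r$. By Cauchy's estimate, the terms of degree
at least $r$ in $\Lambda_j(w)$ add up to at most $2B_j(w/\ell)^r$ in modulus on
$[0,v]$. So $d_j(\xi)=\int\Lambda_j\,d\sigma$ satisfies $|d_j|\le\mu(I_j)$.

Draw the $\xi_j$ independently from $\mu$ conditioned on $I_j$, and let $\tau$
be the expectation of $\sum_jd_j(\xi)\delta_{\xi_j}$. Then $\tau$ lives on the
$I_j$ and $|\tau|\le\mu$. By Lagrange interpolation, $\tau$ and $\sigma$ give
the same integral to every polynomial of degree less than $J$. The measure
$\tilde\nu=\nu-\tau$ has the required properties.\done

The two sides of eq.~(\ref{cond}) are controlled by the next two lemmas, which
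are proved in \ref{est}. Nodes at the perfect squares are also used in the dual
polynomial for the OR function \cite{Spalek}.

\begin{lemma}\label{nodes}
For every $J$ one may take
\begin{eqnarray}
B_j=Ce^{-\beta(j-1)^2/2}&\quad\mbox{if }
I_j=[\ell e^{\beta j},\ell e^{\beta(j+1/2)}],\label{geo}\\
B_j=Ce^{-j^2/(2J)}&\quad\mbox{if }I_j=[\ell j^2,\ell(j^2+1)].\label{sq}
\end{eqnarray}
\end{lemma}

\begin{lemma}\label{mass}
Let $\mu$ be the law of $W$, and let $\ell\doteq e^{-N\gamma u}$ with
$0<u<y_c$. For large $N$,
\begin{eqnarray}
\mu([\omega^i,e^{\beta/2}\omega^i])\ge Lp_i/2,\label{one}\\
\mu([\ell j^2,\ell(j^2+1)])\ge\exp\{-CN[\ell j^2+\log(j+1)]\}.\label{many}
\end{eqnarray}
The first bound holds for all levels with $\omega^i\ge\ell$. The second holds
for all $j\ge1$ with $\ell j^2\le L/2$ in CDREM, and with $j\le e^{\gamma N}$
in GCDREM.
\end{lemma}

Now let $y<y_c$, and fix a target $t$ with $\log2-\gamma\le t<c_1(y)$. Since
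$c_1$ is continuous, and constant on $[0,x_2]$, we can choose
\begin{eqnarray}
\max(y,x_2)<u_4<u_3<u_2<u_1<y_c\quad\mbox{with}\quad c_1(u_1)>t .
\end{eqnarray}
Put $\ell_k=\omega^{\lfloor u_kM\rfloor}$, so that each ratio
$\ell_{k+1}/\ell_k$ is exponentially large. Put
$\Delta=c_2(u_2)-c_2(u_1)>0$, and use eq.~(\ref{signs}) to fix
$0<\eta<\min\{G(u_1),-\cF(u_1)\}$. In CD and GC we modify the law $\mu$ of $W$
in four steps. The moments matched at one step supply the small factor needed
to match many more at the next.

\medskip\noindent{\em Step 1: moving the typical value.}
Let $m=\av{W;W\le\ell_1}$. On the event $W\le\ell_1$ we have
$W=\sum_A\min(X_A,\ell_1)$. With $S_k$ evaluated at $1/\ell_1$, eq.~(\ref{S})
and $G(u_1)>0$ therefore give
\begin{eqnarray}
\fl m\le\ell_1S_1\doteq e^{Nc_1(u_1)},\qquad
\av{W^2;W\le\ell_1}\le\ell_1^2(S_1^2+S_2)\doteq e^{Nc_2(u_1)} .
\end{eqnarray}
The event has probability $\pi_0\to1$, because $\psi\le c_1(u_1)<-\gamma u_1$.
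Moreover $m\doteq e^{Nc_1(u_1)}$. For $\beta\le\beta_c$ the lower bound comes
from typical samples, since $c_1(u_1)=\psi$. For $\beta>\beta_c$ it comes from
eq.~(\ref{one}) with $u=\max(u_1,x_1)<y_c$, $i=\lfloor uM\rfloor+1$ and
$\ell=\omega^i$.

Choose $z_0\doteq e^{Nt}$ and $z_1\doteq e^{N(c_1(u_1)+\eta)}$, both of the
form $L\omega^i$ with $0\le i\le M$. The numbers $z_0,m,z_1,\ell_1$ increase by
exponentially large factors. Let $\nu_1$ be $\mu$ with its part on $[0,\ell_1]$
replaced by
\begin{eqnarray}
(\pi_0-\pi_1)\delta_{z_0}+\pi_1\delta_{z_1},\qquad
\pi_1=\frac{m-\pi_0z_0}{z_1-z_0}\doteq e^{-\eta N}.
\label{atoms}
\end{eqnarray}
This preserves mass and mean. The new part has second moment at most $mz_1$,
and $\eta<G(u_1)$, so
\begin{eqnarray}
\ell_2^{-2}\int w^2\,d|\nu_1-\mu|\le\ell_2^{-2}e^{Nc_2(u_1)+o(N)}
\doteq e^{N(s(u_2)-\Delta)} .
\label{gap}
\end{eqnarray}

\noindent{\em Step 2: about $\sqrt N$ moments.}
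Apply lemma~\ref{repair} to $\nu_1$ with $r=2$, $v=\ell_1$, $\ell=\ell_2$,
$J=\lceil\sqrt N\rceil$ and the intervals (\ref{geo}). By eq.~(\ref{one}),
$\mu(I_j)\ge e^{Ns(u_2)+o(N)}$ uniformly in $j\le J$, so eq.~(\ref{gap})
implies eq.~(\ref{cond}). The resulting $\nu_2$ coincides with $\mu$ above
$\ell_2e^{O(\sqrt N)}$.

\medskip\noindent{\em Steps 3 and 4: about $N^2$ moments, then $K$ moments.}
We now use the intervals (\ref{sq}) and the crude bound
$\int w^r\,d|\nu-\mu|\le2v^r$. In the range of eq.~(\ref{many}), condition
(\ref{cond}) follows from
\begin{eqnarray}
4C(v/\ell)^re^{-j^2/(2J)}\le\exp\{-CN[\ell j^2+\log(j+1)]\}.
\end{eqnarray}
When $\ell/v$ is exponentially large, it therefore suffices that
\begin{eqnarray}
\fl \frac r{\log(J+1)}\to\infty,\qquad NJ\ell\to0,\qquad
\left\{\begin{array}{ll}\ell J^2\le L/2&\mbox{in CD},\\
J\le e^{\gamma N}&\mbox{in GC}.\end{array}\right.
\label{three}
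\end{eqnarray}
These conditions hold for $\nu_2$ with
$(r,\ell,J)=(\lceil\sqrt N\rceil,\ell_3,N^2)$. The resulting $\nu_3$ coincides
with $\mu$ above $\ell_3(N^4+1)$. They hold again for $\nu_3$ with
$(r,\ell,J)=(N^2,\ell_4,K+1)$, by eq.~(\ref{res}) and $y<u_4$.

The final measure $\nu_4$ shares $K$ moments with $\mu$ and has mass $1-o(1)$
at $z_0$. It is absolutely continuous with respect to $\mu$, since
$\nu_4\le2\mu$ above $\ell_1$ and $\mu$ has atoms at $z_0$ and $z_1$.
Reweighting the true disorder by $(d\nu_4/d\mu)(W)$ gives the desired rival.

\medskip\noindent{\em The setting IID.}
Here steps 1 and 2 suffice, applied to the law $\mu_X$ of a single weight. We
have $L\av{X^k;X\le\ell_1}\doteq e^{Nc_k(u_1)}$ and
$L\Pr(X>\ell_1)\doteq e^{Ns(u_1)}\to0$. Keep $z_0$, and now take
$z_1\doteq e^{N(c_1(u_1)+\eta)}$ of the form $\omega^i$. Replace the part of
$\mu_X$ on $[0,\ell_1]$ by atoms at $z_0/L$ and $z_1$ with the same mass and
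mean. The mass $\pi_1$ at $z_1$ satisfies $L\pi_1\doteq e^{-\eta N}$, and
eq.~(\ref{gap}) holds with $L|\nu_1-\mu_X|$ in place of $|\nu_1-\mu|$.

Apply lemma~\ref{repair} with $r=2$, $\ell=\ell_2$,
$J=\lfloor u_2M\rfloor>K$ and the intervals (\ref{geo}). Now
$\mu_X(I_j)=p_{J-j}\ge M^{-j}p_J$, with $Lp_J\doteq e^{Ns(u_2)}$. Since
$\max_jM^jB_j=e^{O(\log^2N)}$, eq.~(\ref{cond}) holds. We obtain a law on the
permitted weights that shares $K$ moments with $\mu_X$, and $L$ independent
samples from it form a $K$-rival. The expected number of states whose weight is
not $z_0/L$ is at most $L\pi_1+2L\Pr(X>\ell_1)\to0$.

In all three settings we have thus built a $K$-rival such that
\begin{eqnarray}
\Pr(W'=z_0)\to1,\qquad W'\ge z_1\ \mbox{ whenever }W'\ne z_0 .
\label{built}
\end{eqnarray}
For the finitely many $N$ at which the estimates fail, we use the true model.
The endpoint $t=c_1(y)$ is reached by letting $t$ increase to it sufficiently
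slowly with $N$.

\subsection{The threshold}
Eqs.~(\ref{upper}), (\ref{det}) and (\ref{built}) together prove our principal
result.

\begin{theorem}\label{main}
Let $\alpha>1$ and $\beta>\beta_2$, and define $y$ and $y_c$ by
eqs.~(\ref{res}) and (\ref{yc}). The following hold in each of the settings
CD, GC and IID.

{\rm(a)} If $y>y_c$, every $K$-rival has $N^{-1}\log W'\to\psi$ in probability.

{\rm(b)} If $y<y_c$, then for every
\begin{eqnarray}
t\in[\log2-\alpha\beta,\ c_1(y)]
\label{interval}
\end{eqnarray}
some $K$-rival has $N^{-1}\log W'\to t$ in probability. Moreover, every
$K$-rival has $\Pr\{N^{-1}\log W'>c_1(y)+\eta\}\to0$ for all $\eta>0$.
\end{theorem}

The interval has length at least $\gamma/2$, since $c_1(y)\ge s(1/2)-\gamma/2$.
In CD and IID every rival satisfies $L\omega^M\le W'\le L$. There the theorem
also applies to $N^{-1}\av{\log W'}$, and for $y<y_c$ eq.~(\ref{interval}) is
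exactly the set of its possible limits. In terms of $K$, the threshold is
$y_cM+o(N)$ in IID, and otherwise it is $e^{\kappa_cN+o(N)}$ with
\begin{eqnarray}
\kappa_c^{\rm CD}=\min\left\{\alpha\beta y_c,\
\frac{\alpha\beta y_c+\log2}2\right\},\qquad
\kappa_c^{\rm GC}=\alpha\beta y_c .
\label{kappa}
\end{eqnarray}

Four features deserve comment. The first is that the difficulty begins at
$\beta_2$, inside the replica symmetric phase, and begins abruptly. Because
$y_c>x_2$, the exponent $\kappa_c$ stays away from zero as
$\beta\downarrow\beta_2$. For $\alpha=2$, where $\beta_2\simeq1.53$ and
$\beta_c\simeq2.09$, the required number jumps from two to about $e^{0.137N}$.

The second is that CDREM and GCDREM, which have the same free energy, have
different thresholds once $\alpha\beta y_c>\log2$. The reason is the last
condition in eq.~(\ref{three}). Restoring $K$ moments uses samples with about
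$\ell K^2$ states on the lowest level, and CDREM has only $2^N$ states. For
$\alpha=2$ and $\beta=3\beta_c$, the parameters of the numerical example in
ref.~\cite{OK1}, we find $\kappa_c^{\rm CD}\simeq1.04$ and
$\kappa_c^{\rm GC}\simeq1.38$. Both models then need more replicas than they
have states.

The third is the value of knowing that the energies are i.i.d., which reduces
an exponential threshold to a linear one. For $\beta\ge\beta_c$ the latter is
$x^*M$, the Gilbert--Varshamov distance of a binary code with $2^N$ words of
length $M$.

The last is the comparison with general moment bounds. The Wasserstein bound of
ref.~\cite{KV}, applied on $[0,L]$, fixes the free energy of CDREM when $L/K$
is much smaller than $e^{N\psi}$. This gives the exponent $\log2-\psi$, which
is at least $2\kappa_c^{\rm CD}$ because $\psi+\gamma y_c=\cF(y_c)\le0$.

\section{Applications}
We now return to the two objects of ref.~\cite{OK1}, the non-integer moment and
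its singularity. The results hold in all three settings.

\subsection{Moments of order $0<n<1$}
For any $W\ge0$ and $0<n<1$,
\begin{eqnarray}
\av{W^n}=\frac n{\Gamma(1-n)}\int_0^\infty d\rho\,\rho^{-n-1}U(\rho),
\label{frac}
\end{eqnarray}
which is a real form of the expressions in refs.~\cite{OK1,GD}. Put
$\varphi(n)=\phi(n)-n\gamma/2$ and $n_c=\beta_c/\beta$. Eqs.~(\ref{S}) and
(\ref{true}) give
$\varphi(n)=\max_{0\le u\le1/2}\{\min(0,\cF(u))-n\gamma u\}$, which is the
known result \cite{OK1}
\begin{eqnarray}
\varphi(n)=\left\{\begin{array}{ll}
n\psi,&n\le n_c,\\
s(x_n)-n\gamma x_n=\log2+\alpha\log\frac{1+\omega^n}2,&n>n_c .
\end{array}\right.
\label{phi}
\end{eqnarray}
Put $y_c(n)=y_c$ for $n\le n_c$. For $n_c<n<1$ we have $x_1<x_n<x^*$ and
$nc_1(x^*)<\varphi(n)<nc_1(x_n)$, and we define $y_c(n)\in(x_n,x^*)$ by
\begin{eqnarray}
n\,c_1(y_c(n))=\varphi(n).
\label{ycn}
\end{eqnarray}

\begin{theorem}\label{fracthm}
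Let $\alpha>1$, $\beta>\beta_2$ and $0<n<1$. If $y>y_c(n)$, every $K$-rival has
$N^{-1}\log\av{W'^n}\to\varphi(n)$. If $y<y_c(n)$, some $K$-rival does not.
\end{theorem}

\pf Let $y>y_c(n)$. Take $0<u<\min(y,y_c)$ and split eq.~(\ref{frac}) at
$\rho_u$. Below $\rho_u$, the integrals for $W'$ and $W$ agree up to a constant
factor, by eqs.~(\ref{true}) and (\ref{T1}). Above $\rho_u$, concavity gives
$U'(\rho)\le\min\{1,\rho U'(\rho_u)/\rho_u\}$. That part is therefore at most
$e^{Nnc_1(u)+o(N)}$, for $W'$ and likewise for $W$. If $n>n_c$, choose
$u>y_c(n)$, which makes it negligible. If $n\le n_c$, letting $u\uparrow y_c$
gives the upper bound $n\psi$, and theorem~\ref{main}(a) gives the lower bound.

Let $y<y_c(n)$. If $\beta>\beta_c$, then $nc_1(y)>\varphi(n)$, and the rival
with $t=c_1(y)$ has too large a moment. If $\beta\le\beta_c$, take the rival
(\ref{built}) with $t<\psi$. It satisfies
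$\av{W'^n}\le z_0^n+z_1^{n-1}\av W$, whose exponent is
$\max\{nt,\,n\psi-(1-n)\eta\}<n\psi$.\done

Thus the threshold is the same along the whole 1RSB branch, and it is lower for
every $n$ between $n_c$ and $1$. Naive sampling behaves in the opposite way: it
becomes exponentially expensive precisely above $n_c$ \cite{OK1}.

\subsection{Detecting the breaking of analyticity}
Fewer replicas are needed to infer that $\phi$ is singular than to compute the
free energy.

\begin{corollary}\label{detect}
Let $\alpha>1$ and $\beta>\beta_c$. There is a $K$-rival for which
$\lim_NN^{-1}\log\av{W'^n}$ exists and is real analytic on $0<n<1$ if and only
if $y\le x_1=1/(1+e^\beta)$.
\end{corollary}

\pf If $y\le x_1$, then $y<y_c$ and $c_1(y)=c_1(0)$. Take the rival with
$t=c_1(0)$. Its typical samples give the lower bound $nc_1(0)$ for the limit,
and Jensen's inequality gives the same upper bound. The limit is linear in $n$.

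Let $y>x_1$. Eq.~(\ref{ycn}) shows that $y_c(n)\to x_1$ as $n\uparrow1$. By
theorem~\ref{fracthm}, every rival follows the second line of eq.~(\ref{phi})
on an interval ending at $n=1$. An analytic limit would follow that line on all
of $(0,1)$ and tend to $\log2$ as $n\to0$. This contradicts Jensen's bound
$nc_1(0)$.\done

The levels $x_1$ and $x^*$ appear in the saddle point analysis of
ref.~\cite{OK1}, where $x_1$ is called $x_c$. In the frozen phase they separate
three regimes. For $y\le x_1$ the moments are compatible with the annealed
solution on all of $0<n<1$. For $x_1<y<x^*$ they rule out analyticity but leave
the free energy undetermined. For $y>x^*$ they determine both the free energy
and $\phi(n)$ on $0<n<1$.

\section{Summary}
We have found how many integer moments determine the free energy density of the
discrete REM. Two suffice if $\alpha\le1$ or $\beta<\beta_2$. For $\alpha>1$
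and $\beta>\beta_2$ the number is exponential in $N$, with the exponents
(\ref{kappa}), unless the energies are known to be i.i.d., in which case it is
$y_cM+o(N)$. The same analysis gives the thresholds for the moments of order
$0<n<1$ and, for $\beta>\beta_c$, for detecting the breaking of analyticity.
The boundary cases $\beta=\beta_2$ and $y=y_c$ are not decided here.

These results do not conflict with the success of the 1RSB ansatz, which uses
the structure of the replicated sum. They show that the numerical values of any
subexponential number of the first moments cannot justify its answer, even in a
model where the continuation in $n$ is unique.

\appendix
\section{The continuous random energy model}\label{cont}
In Derrida's model the $L$ energies have density $(\pi N)^{-1/2}e^{-E^2/N}$.
Let $a=\log2+\beta^2/4=N^{-1}\log\av Z$. For $\beta^2<2\log2$, two moments
force $N^{-1}\log Z'\to a$. It is classical that the lognormal weight
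$X=e^{-\beta E}$ is not determined by its moments \cite{Heyde}. Our
construction shows how far this affects the extensive free energy.

\begin{theorem}
Let $\beta^2>2\log2$ and $t\le a$. There are models with $2^N$ i.i.d.\ real
energies such that $\av{Z'^k}=\av{Z^k}$ for all positive integers $k$ and
$N^{-1}\log Z'\to t$ in probability. No $t>a$ is possible.
\end{theorem}

\pf The last assertion is Markov's inequality. As in section 3.2, we may assume
$t<a$. The expected number of weights near $e^{Nx}$ has exponent
$\hat s(x)=\log2-x^2/\beta^2$, and $\hat s(x)+kx$ is largest at
$x=k\beta^2/2$. The hypothesis gives $a<\beta^2$ and
$\hat s(\beta^2)+2\beta^2>2a$. We can therefore choose $x_0<\beta^2$ and
$\eta>0$ with
\begin{eqnarray}
x_0>\max(\beta^2/2,\ a+\eta),\qquad\hat s(x_0)+2x_0>2a+\eta .
\end{eqnarray}
Put $v=e^{Nx_0}$ and $\ell=e^{N\beta^2}$. Then $L\av{X;X\le v}\doteq e^{Na}$
and $L\Pr(X>v)\le e^{Na}/v\to0$. Replace the law $\mu_X$ of $X$ on $[0,v]$ by
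atoms at $e^{Nt}/L$ and $e^{N(a+\eta)}$ with the same mass and mean. The upper
atom has mass $\pi_1$ with $L\pi_1\doteq e^{-\eta N}$. The new law $\nu$
satisfies
\begin{eqnarray}
L\ell^{-2}\int x^2\,d|\nu-\mu_X|\le e^{N(\hat s(\beta^2)-\Delta)+o(N)},
\end{eqnarray}
where $\Delta=\hat s(\beta^2)+2\beta^2-\hat s(x_0)-2x_0>0$. For the intervals
(\ref{geo}), the Gaussian density gives
\begin{eqnarray}
L\mu_X(I_j)\ge C^{-1}N^{-1/2}e^{N\hat s(\beta^2)}e^{-2\beta(j+1)-(j+1)^2/N}.
\end{eqnarray}
For $N>4/\beta$, the decay of $B_j$ dominates the last factor uniformly in $j$.
Thus eq.~(\ref{cond}) holds with $r=2$ for all $J$ at once, when $N$ is large.

Fix such an $N$. The measures supplied by lemma~\ref{repair} equal $\nu$ on
$[0,v]$, and above $v$ they have densities in $[0,2]$ with respect to $\mu_X$.
Take a weak limit point of these densities in $L^2(\mu_X)$ as $J\to\infty$.
Polynomials belong to this space, so the limit law has all the moments of
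$\mu_X$. Among $L$ independent samples from it, the expected number different
from $e^{Nt}/L$ is at most $L\pi_1+2L\Pr(X>v)\to0$.\done

\section{Estimates used in the construction}\label{est}
\noindent{\em Proof of lemma~\ref{nodes}.}
For the intervals (\ref{geo}) and $|\zeta|\le\ell$,
\begin{eqnarray}
|\zeta-\xi_i|\le\xi_i(1+\omega^i),\qquad
|\xi_j-\xi_i|\ge\max(\xi_i,\xi_j)(1-\omega^{|i-j|-1/2}).
\end{eqnarray}
The correction factors have convergent products, so
\begin{eqnarray}
|\Lambda_j(\zeta)|\le C\prod_{i<j}\frac{\xi_i}{\xi_j}
\le C\prod_{i<j}\omega^{j-i-1/2}=C\omega^{(j-1)^2/2}.
\end{eqnarray}
For the intervals (\ref{sq}), $|\zeta-\xi_i|\le\ell(i^2+2)$ and
$|\xi_j-\xi_i|\ge\ell(|i^2-j^2|-1)$. Since $|i^2-j^2|\ge\max\{3,(i-j)^2\}$ for
$i\ne j$, the corrections again cost only a constant factor. Therefore
\begin{eqnarray}
\fl |\Lambda_j(\zeta)|\le C\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}
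=\frac{2C\,(J!)^2}{(J-j)!\,(J+j)!}
=2C\prod_{i=1}^j\left(1-\frac j{J+i}\right)\le2Ce^{-j^2/(2J)} .
\end{eqnarray}
This proves both bounds.\done

\noindent{\em Proof of lemma~\ref{mass}.}
By eqs.~(\ref{signs}) and (\ref{det}), $N^{-1}\log W\to\psi<-\gamma u$. Hence
$\Pr(W\le\theta\ell)\ge1/2$ for any fixed $\theta>0$ and large $N$. In CDREM
the same bound holds for the sum over any fixed subset of states.

For eq.~(\ref{one}), take $\theta=\min(1/2,e^{\beta/2}-1)$. Consider the event
that one state is on level $i$ and all the others together contribute at most
$\theta\ell$. Since $\theta\ell<\omega^i$, that state is unique. The event
therefore has probability at least $Lp_i\Pr(W\le\theta\ell)$ in both models,
and on it $W$ lies in the required interval.

For eq.~(\ref{many}), let $i_0$ be the first index with
$\omega^{i_0}\le\ell/2$; it is at most $M$ for large $N$. Expand
$w=\ell(j^2+1/2)$ greedily in the weights $1,\omega,\ldots,\omega^{i_0}$. This
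gives nonnegative integers $k_i$ with
\begin{eqnarray}
w-\ell/2\le\sum_{i=0}^{i_0}k_i\omega^i\le w .
\end{eqnarray}
Here $k_0\le w$, $k_i\le e^\beta$ for $i\ge1$, and $k_i=0$ if $\omega^i>w$.
Hence $k=\sum_ik_i\le\ell j^2+C\log(j+1)$. If $k$ states carry these weights
and the rest contribute at most $\omega\ell/2$, then
$W\in[\ell j^2,\ell(j^2+1)]$.

In CDREM, $k\le L/2+O(N)\le L$. Prescribing the levels of the first $k$ states
shows that this event has probability at least $2^{-Mk}/2$. In GCDREM, because
$\omega\ell/2<\omega^{i_0}$, its probability is
\begin{eqnarray}
\Pr(W\le\omega\ell/2)\prod_{i\le i_0}\frac{(Lp_i)^{k_i}}{k_i!}
\ge\frac12(2^Mk)^{-k},
\end{eqnarray}
and $\log k=O(N)$ for $j\le e^{\gamma N}$. Each bound gives
eq.~(\ref{many}).\done

\end{document}
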